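# Measuring a Shift Is Easier Than Learning It: Wasserstein Audits Below the $N^{-1/d}$ Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

A Wasserstein fairness certificate applies only if the deployment law lies in the audited ball, so the size of the shift has to be measured from data. In dimension $d>2q$, the plug-in estimator of the distance $W_q$ has worst-case error of order $N^{-1/d}$, which is also the error of learning the two laws. The lower bounds of Niles-Weed and Rigollet left open whether any estimator does better. We prove that one does. For every $q>1$ and $d>2q$, the distance between two arbitrary laws on $[0,1]^d$ can be estimated with error $o(N^{-1/d})$. The plug-in estimator is therefore not minimax rate-optimal. The condition on $d$ is sharp, and no density, smoothness or separation assumption is made on the laws. For every $q\ge1$ and $d>2q$, membership in a ball of radius $\delta$ can be audited, to any fixed relative tolerance, with $o(\delta^{-d})$ samples.

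## 1 Introduction

Group fairness measured on one population need not hold on another. Ehyaei, Farnadi and Samadi (2025) address this by certifying a disparity functional $\mathcal F$ over a Wasserstein ball:

$$\sup_{\mathbb Q\in\mathcal B_\delta(\mathbb P)}|\mathcal F(\mathbb Q,\theta)|\le\varepsilon,\qquad \mathcal B_\delta(\mathbb P)=\{\mathbb Q:W_q(\mathbb P,\mathbb Q)\le\delta\}.$$

The certificate transfers to the deployment law $\mathbb P^*$ under the premise $W_q(\mathbb P,\mathbb P^*)\le\delta$. An auditor who wants to verify this premise, or to choose $\delta$ from data, must estimate a Wasserstein distance.

Given $N$ samples from each of two laws on $[0,1]^d$, the best achievable error is

$$\mathcal R_N=\inf_{\widehat W}\ \sup_{\mathbb P,\mathbb Q}\ \mathbb E\,\big|\widehat W-W_q(\mathbb P,\mathbb Q)\big|.$$

For the Euclidean norm and $d>2q$, it is known that

$$c\,(N\log N)^{-1/d}\le\mathcal R_N\le C\,N^{-1/d}.\tag{1}$$

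The upper bound is attained by the plug-in estimator $W_q(\mathbb P^N,\mathbb Q^N)$. The lower bound is due to Niles-Weed and Rigollet (2022), who single out the gap as a fundamental question. The issue is whether measuring the distance between two laws is any easier than learning them.

We show that it is easier for every $q>1$. Our main contributions are:

- **Beating the plug-in rate.** We prove $\mathcal R_N=o(N^{-1/d})$ for $q>1$ and $d>2q$ (Thm. 1). The dimension threshold is exact (Cor. 1).
- **Calibration and auditing.** We obtain a valid data-driven radius with excess $o(N^{-1/d})$ (Cor. 2), and tolerant audits with $o(\delta^{-d})$ samples, including for $q=1$ (Cor. 3).
- **A concentration principle for transport.** The transport distance between random laws concentrates whenever short summaries of the laws reveal little about their local patterns (Thm. 2). A randomized use of the data gives the posterior this property under every prior (Prop. 2).

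All proofs appear in the appendix.

### 1.1 Related Work

Radii that make a Wasserstein ball cover the sampling law have order $N^{-1/d}$ (Mohajerin Esfahani and Kuhn, 2018). Smaller radii suffice for generalization over a restricted model class (Gao, 2023; Le and Malick, 2025; Ehyaei et al., 2025). These results control sampling error and do not measure a shift.

The upper bound in (1) follows from the convergence of empirical measures (Dudley, 1969; Fournier and Guillin, 2015). For learning a law in $W_q$, this rate is optimal (Singh and Póczos, 2018). Lower bounds for estimating the distance are due to Do Ba et al. (2011), Liang (2019), and Niles-Weed and Rigollet (2022). The plug-in estimator is faster for well-separated laws (Chizat et al., 2020; Manole and Niles-Weed, 2024) and for laws of low intrinsic dimension (Hundrieser et al., 2022). Kato and Wang (2026) treat vanishing separation, up to logarithmic factors. None of these results improves the uniform upper bound in (1).

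For total variation on a finite set, estimation is known to be easier than learning (Valiant and Valiant, 2011; Jiao et al., 2018). Those estimators rely on the functional being a sum over points, which a transport cost is not. We borrow their use of nearly unbiased Poisson statistics. We also use the pinning method (Montanari, 2008; Raghavendra and Tan, 2012), the energy argument of strong regularity (Alon et al., 2000), and the entropy of convex potentials, as in Chizat et al. (2020). Our treatment of boundary terms is analogous to the div–curl lemma (Murat, 1978).

## 2 Background and Foundations

**Data Model.** Let $\mathcal X=[0,1]^d$, with a fixed norm $\|\cdot\|$. For laws $\mathbb P,\mathbb Q$ on $\mathcal X$, the cost $W_q^q(\mathbb P,\mathbb Q)$ is the minimum of $\int\|x-y\|^q\,d\pi$ over couplings $\pi$. We observe $N$ independent samples from each law.

**Assumption.**

1. **Dimension:** $q\ge1$ and $d>2q$.
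2. **Smooth Cost:** $q>1$ and the norm is $C^1$ away from the origin.

Assumption 2 covers the Euclidean norm and every $\ell_s$ norm with $1<s<\infty$. Neither assumption restricts the laws.

**Duality.** Consider finitely many sources and sinks, jointly called *sites*, with equal total masses. Let $\xi$ be the vector of masses, taken positive on sources and negative on sinks. An *edge* $e=(x,y)$ joins a source to a sink. Write $|e|=\|x-y\|$ and $\nabla u(e)=u(x)-u(y)$. Every transport plan $\pi$ for $\xi$ satisfies

$$\langle\xi,u\rangle=\langle\pi,\nabla u\rangle\quad\text{for all }u.\tag{2}$$

By linear programming duality, the optimal cost equals $\langle\xi,\phi\rangle$ for a potential $\phi$ whose *slack* $S(e)=|e|^q-\nabla\phi(e)$ is nonnegative. The slack vanishes on the support of every optimal plan.

**Entropy of Convex Functions** (Bronshtein, 1976). For $0<\eta\le1$, the convex $1$-Lipschitz functions on $[0,1]^d$ that are bounded by $1$ have an $\eta$-net, in the supremum norm, of size at most $\exp(C_d\eta^{-d/2})$.

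## 3 Quantifying a Distribution Shift

**Theorem 1 (Estimation Below the Learning Rate).** *Let Assumption 1 hold. There is a sequence $\epsilon_N\to0$, depending only on $d$, $q$ and the norm, with the following properties.*

*(a) There are estimators $\widehat W\ge0$ such that, for all laws $\mathbb P,\mathbb Q$ on $\mathcal X$,*

$$\mathbb E\,|\widehat W-W_q(\mathbb P,\mathbb Q)|\le\epsilon_N\big(N^{-1/d}+W_q(\mathbb P,\mathbb Q)\big).$$

*(b) If Assumption 2 also holds, there are estimators $\widehat W\ge0$ such that, for all laws $\mathbb P,\mathbb Q$ on $\mathcal X$,*

$$\mathbb E\,|\widehat W-W_q(\mathbb P,\mathbb Q)|\le\epsilon_N\,N^{-1/d}.$$

The restriction on the dimension cannot be relaxed.

**Corollary 1 (Sharp Dimension Threshold).** *Under Assumption 2, $\mathcal R_N=o(N^{-1/d})$ if and only if $d>2q$. In that case, the ratio of the worst-case risk of the plug-in estimator to $\mathcal R_N$ tends to infinity.*

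In the framework of Ehyaei et al. (2025), transport cannot change the sensitive attribute $a$ or the label $y$. Suppose $\mathbb P$ and $\mathbb P^*$ give the same weights $p_{a,y}$ to the $\nu$ strata $(a,y)$. The size of the shift is then

$$\delta^*=\Big(\sum_{a,y}p_{a,y}W_q^q(\mathbb P_{a,y},\mathbb P^*_{a,y})\Big)^{1/q}.$$

**Corollary 2 (Radius Calibration).** *Let both assumptions hold, let the weights be known, and let $\sigma\in(0,1)$. From $N$ samples of each conditional law one can compute $\widehat\delta$ such that, with probability at least $1-\sigma$,*

$$\delta^*\le\widehat\delta\le\delta^*+\frac{2\nu\epsilon_N}{\sigma}N^{-1/d}.$$

*On this event, every certificate over $\mathcal B_{\widehat\delta}(\mathbb P)$ applies to $\mathbb P^*$.*

**Corollary 3 (Tolerant Audits).** *Let Assumption 1 hold and fix $\gamma,\sigma\in(0,1)$. As $\delta\to0$, one can distinguish $W_q(\mathbb P,\mathbb Q)\le\delta$ from $W_q(\mathbb P,\mathbb Q)\ge(1+\gamma)\delta$, with error probability at most $\sigma$, using $o(\delta^{-d})$ samples.*

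Corollary 3 also applies to the feature laws $\mathbb P_0,\mathbb P_1$ of two groups. When $\mathcal X$ has diameter at most one, $W_1(\mathbb P_0,\mathbb P_1)$ is the largest parity gap of a $1$-Lipschitz randomized classifier (Dwork et al., 2012). All such classifiers can therefore be audited at once, at level $\varepsilon$ and with fixed relative tolerance, from $o(\varepsilon^{-d})$ samples.

## 4 Finite-Sample Construction of the Estimator

The estimator predicts the distance that a much larger, unobserved sample would report. Put $n=\lfloor N/2\rfloor$, and split the data from each law into a *pilot* and a *holdout* sample of size $n$.

Fix integers $b,k,M$. For $n\ge b$, let $L$ be the power of two with $b\le n/L^d<2^db$. Rescale $\mathcal X$ to $[0,L]^d$ and divide it into $V=L^d$ unit *cells*. A *$\kappa$-block* is a dyadic cube of side $\kappa$, where $\kappa$ is a power of two.

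Divide each cell into $k^d$ equal subcells, and put a source and a sink at the center of each subcell. For a source $z$, let $\lambda_z$ be $n$ times the $\mathbb P$-mass of its subcell. For a sink, use $\mathbb Q$. Given $\lambda$, define *virtual counts*, independent of each other and of the data, by

$$\omega_z=\min\{\mathrm{Poisson}(M\lambda_z),\,M^3\}.\tag{3}$$

We write $\omega_Q$ and $\omega_B$ for the counts in a cell $Q$ and in a block $B$.

Let $n_z$ and $n_Q$ be the pilot counts from $\mathbb P$ in a subcell and in its cell. Give the source $z\in Q$ the mass

$$m_z(\omega)=\begin{cases}n_z,&n_Q>M,\\[2pt] n_Q\,\dfrac{1+\omega_z}{\sum_{\text{sources }z'\in Q}(1+\omega_{z'})},&n_Q\le M.\end{cases}$$

Define the sink masses in the same way from $\mathbb Q$. Delete the sites of mass zero; this set does not depend on $\omega$. For each value of the pilot, we obtain an object of the following kind, with $\Gamma$ depending only on $d,b,k,M$.

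**Definition 1 (Cell Model).** A *cell model* with constant $\Gamma$ consists of sources and sinks in the interiors of the cells of $[0,L]^d$, with masses $m_z(\omega)$, such that:

1. each cell has at most $\Gamma$ sites, and the total source and sink masses both equal $n\in[V,\Gamma V]$;
2. for $z\in Q$, the mass $m_z(\omega)$ depends only on $\omega_Q$, is at least $1/\Gamma$, and varies by at most $\Gamma$ as $\omega$ varies;
3. the source mass and the sink mass of each cell do not depend on $\omega$.

Write $T(\omega)$ for the optimal transport cost, and put $W(\omega)=(T(\omega)/n)^{1/q}$.

**Proposition 1 (Reduction to a Cell Model).** *Under Assumption 1, for every $\gamma\in(0,1)$ there are $b,k,M$ such that, for all $n\ge b$ and all laws, in rescaled units,*

$$\mathbb E\,|W(\omega)-W_q(\mathbb P,\mathbb Q)|\le\gamma Ln^{-1/d}.$$

Our estimator is the minimax predictor of $W(\omega)$:

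$$\widehat W\in\arg\min_F\ \max_\lambda\ \mathbb E_\lambda\big[\,|F-W(\omega)|-\gamma'W(\omega)\,\big].\tag{4}$$

Here $F$ ranges over functions of the pilot and holdout subcell counts, with values between zero and the diameter of $[0,L]^d$. We take $\gamma'=\gamma$ for Theorem 1(a) and $\gamma'=0$ for Theorem 1(b).

To analyze (4), we put an arbitrary prior on $\lambda$. The data need not determine $\omega$, but they can enforce the following weaker property.

**Definition 2 (Diffuse Posterior).** A sequence of random pairs $(\omega,Z)$, indexed by $L\to\infty$, is *diffuse* if the following holds. For every $\kappa$ and $\eta>0$ there is $\epsilon>0$ such that, for all large $L$ and every function $J=J(\omega)$ with at most $e^{\epsilon V}$ values,

$$\operatorname*{avg}_{\kappa\text{-blocks }B}\ \mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\omega_B\mid Z,J),\ \mathrm{Law}(\omega_B\mid Z)\big)\le\eta.$$

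**Proposition 2 (Every Posterior Can Be Made Diffuse).** *Fix $k$ and $M$. Suppose that at each site $z$ we observe an independent Poisson process of rate $\lambda_z$ on $[0,\frac12]$, independent of $\omega$ given $\lambda$. There is a randomized statistic $Z$ of these processes such that $(\omega,Z)$ is diffuse for every sequence of priors on $\lambda$.*

## 5 Concentration of the Transport Distance

**Theorem 2 (Diffuseness Determines the Distance).** *Let $q\ge1$ and $d\ge2$. Consider cell models with a common constant $\Gamma$ and $L\to\infty$, and let $(\omega,Z)$ be diffuse. Let $\tilde\omega$ be a conditionally independent copy of $\omega$ given $Z$, and put $w=\min_\omega W(\omega)$. Then*

$$\mathbb E\,|W(\omega)-W(\tilde\omega)|=o(1+w).$$

*Under Assumption 2, the left side is $o(1)$.*

The main case is bounded $w$. It cannot be handled simply by cutting the cube into $R$-blocks. The flow through the boundary of a block can have order $R^{d-1}$, and the potential can vary by order $R$ or more across the block. The boundary term is then as large as the cost of the whole block.

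The proof removes this term by resampling. The boundary values of an optimal potential form a short summary $J$. A second potential with the same summary nearly agrees with the first on block boundaries, so their difference can be bounded using a separate plan in each block. A martingale argument shows that these plans are nearly functions of much smaller blocks. By diffuseness, conditioning on $J$ barely changes their means, and those means form a single global plan.

## 6 Discussion

For $q>1$ and $d>2q$, the size of a Wasserstein shift can be measured with a vanishing fraction of the samples needed to learn the laws to the same accuracy. Thus the upper bound in (1) is not the minimax rate.

Three limitations should be stated. First, the proof uses compactness and gives no explicit rate for $\epsilon_N$, so it does not determine the exact order of $\mathcal R_N$. Second, the estimator (4) solves a finite-dimensional convex problem, but that problem is very large and we make no claim of computational efficiency. Third, for $q=1$ we prove only the relative guarantee of Theorem 1(a).

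## References

- N. Alon, E. Fischer, M. Krivelevich, M. Szegedy. Efficient testing of large graphs. *Combinatorica*, 2000.
- E. M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. *Siberian Math. J.*, 1976.
- L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, G. Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. *NeurIPS*, 2020.
- K. Do Ba, H. L. Nguyen, H. N. Nguyen, R. Rubinfeld. Sublinear time algorithms for earth mover's distance. *Theory Comput. Syst.*, 2011.
- R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.*, 1969.
- C. Dwork, M. Hardt, T. Pitassi, O. Reingold, R. Zemel. Fairness through awareness. *ITCS*, 2012.
- A.-R. Ehyaei, G. Farnadi, S. Samadi. From fragile to certified: Wasserstein audits of group fairness under distribution shift. arXiv:2509.26241, 2025.
- N. Fournier, A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields*, 2015.
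- R. Gao. Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality. *Oper. Res.*, 2023.
- S. Hundrieser, T. Staudt, A. Munk. Empirical optimal transport between different measures adapts to lower complexity. arXiv:2202.10434, 2022.
- J. Jiao, Y. Han, T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Trans. Inform. Theory*, 2018.
- K. Kato, B. Wang. Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713, 2026.
- T. Le, J. Malick. Universal generalization guarantees for Wasserstein distributionally robust models. *ICLR*, 2025.
- T. Liang. On the minimax optimality of estimating the Wasserstein metric. arXiv preprint, 2019.
- T. Manole, J. Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. *Ann. Appl. Probab.*, 2024.
- P. Mohajerin Esfahani, D. Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric. *Math. Program.*, 2018.
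- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- F. Murat. Compacité par compensation. *Ann. Scuola Norm. Sup. Pisa*, 1978.
- J. Niles-Weed, P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 2022. arXiv:1909.07513.
- P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- S. Singh, B. Póczos. Minimax distribution estimation in Wasserstein distance. arXiv preprint, 2018.
- G. Valiant, P. Valiant. The power of linear estimators. *FOCS*, 2011.

## A Proofs

### Proof of Theorem 1

Fix $\gamma\in(0,1)$, and take $b,k,M$ from Proposition 1 and $Z$ from Proposition 2.

For (a), let $\beta_L$ be the supremum of $\mathbb E|W(\omega)-W(\tilde\omega)|/(1+w)$ over all priors and all cell models with constant $\Gamma$ on $[0,L]^d$. For (b), omit the denominator. Applying Proposition 2 and Theorem 2 to a sequence of near-maximizers gives $\beta_L\to0$.

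In (4), $F$ ranges over a compact convex subset of a finite-dimensional space, and $\lambda$ ranges over a product of two simplices. The objective is continuous, and it is convex in $F$. By the minimax theorem, its value is the supremum over priors of the Bayes risk.

Fix a prior. The holdout sample can simulate the Poisson processes of Proposition 2. For each law, take a $\mathrm{Poisson}(n/2)$ number of its points and give them independent uniform times in $[0,\frac12]$. The simulation runs out of points with probability at most $2e^{-cn}$, which changes the risk by $O(Le^{-cn})=o(1)$.

Condition on the pilot. This fixes the cell model and replaces the prior by another prior. The predictor $\mathbb E[W(\omega)\mid Z]$ has conditional mean error at most $\mathbb E|W(\omega)-W(\tilde\omega)|$. This is at most $\beta_L(1+w)$ in (a), and at most $\beta_L$ in (b). Averaging the predictor over its auxiliary randomness does not increase its risk.

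Since $w\le W(\omega)$ and eventually $\beta_L\le\gamma$, the value of (4) is at most $o(1)$ in both cases. Now use Proposition 1 and the bound $Ln^{-1/d}\ge b^{-1/d}/2$, and undo the rescaling. For all large $N$, uniformly in the laws,

$$\mathbb E\,|\widehat W-W_q(\mathbb P,\mathbb Q)|\le3\gamma n^{-1/d}+\gamma'W_q(\mathbb P,\mathbb Q).$$

Letting $\gamma$ decrease to zero sufficiently slowly with $N$ proves both parts. ∎

### Proof of Corollary 1

Theorem 1(b) covers $d>2q$. For the converse we use the standard two-point argument. Let $\mathbb Q$ be uniform on two fixed points, and let $\mathbb P$ either equal $\mathbb Q$ or have masses $\frac12\pm cN^{-1/2}$ on those points. For small $c$, the two sample distributions are within total variation $\frac12$. The two values of $W_q$ differ by $c'N^{-1/(2q)}$. Hence $\mathcal R_N\ge c''N^{-1/(2q)}$, which is not $o(N^{-1/d})$ when $d\le2q$.

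For the plug-in estimator, let both laws be uniform on $\mathcal X$. For small $c$, the $cN^{-1/d}$-neighborhood of any $N$ points has volume at most $\frac12$. Therefore $\mathbb EW_q(\mathbb P^N,\mathbb Q^N)\ge cN^{-1/d}/2$, while the true distance is zero. ∎

### Proof of Corollary 2

Apply Theorem 1(b) in each stratum, and put $\delta_0=(\sum p_{a,y}\widehat W_{a,y}^q)^{1/q}$. Minkowski's inequality gives $\mathbb E|\delta_0-\delta^*|\le\nu\epsilon_NN^{-1/d}$. Take $\widehat\delta=\delta_0+\nu\epsilon_NN^{-1/d}/\sigma$ and apply Markov's inequality. ∎

### Proof of Corollary 3

Fix $t>0$ and take $N=\lceil t\delta^{-d}\rceil$. Compare the estimator of Theorem 1(a) with $(1+\gamma/2)\delta$. Under either hypothesis, an error requires $|\widehat W-W_q|\ge\frac\gamma4\max(W_q,\delta)$. This has probability at most $4\epsilon_N(t^{-1/d}+1)/\gamma$, which tends to zero with $\delta$. Since $t$ is arbitrary, the claim follows. ∎

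### Proof of Proposition 1

We transform $\mathbb P$ into the normalized source measure in three steps. The same steps apply to $\mathbb Q$. Since $Ln^{-1/d}\ge b^{-1/d}/2$, it suffices that each step has expected $W_q$-length at most $\gamma b^{-1/d}/12$.

**Step 1: cell masses.** Put $\mathbb P'=\sum_Q(n_Q/n)\,\mathbb P(\cdot\mid Q)$. In each cell, one of $\mathbb P,\mathbb P'$ dominates the other. Leave the common mass in place, and match the remainder greedily inside dyadic cubes of increasing size. The mass first matched at side $2^{i+1}$ is at most $\sum_B|\mathbb P(B)-\mathbb P'(B)|$, where the sum runs over $2^i$-blocks. By Cauchy–Schwarz, this sum has expectation at most $(V2^{-id}/n)^{1/2}$. Thus

$$\mathbb EW_q^q(\mathbb P,\mathbb P')\le Cb^{-1/2}\sum_{i\ge0}2^{i(q-d/2)}\le Cb^{-1/2}.$$

Since $d>2q$, we have $b^{-1/(2q)}=o(b^{-1/d})$. Choose $b$ large.

**Step 2: subcells.** Moving all mass to the centers of the subcells has length at most $C/k$. Choose $k$ large.

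**Step 3: proportions within cells.** Let $\lambda_Q=n\mathbb P(Q)$. For a cell with $n_Q>0$, let $p_Q=(\lambda_z/\lambda_Q)_z$ and $p'_Q=(m_z/n_Q)_z$. Replacing $p_Q$ by $p'_Q$ has $W_q^q$-cost at most $C\sum_Q(n_Q/n)\|p_Q-p'_Q\|_1$. We bound the expectation of this sum.

- Cells with $n_Q>M$ contribute at most $(k^d/M)^{1/2}$, by conditioning on $n_Q$.
- Cells with $\lambda_Q<M^{-1/2}$ contribute at most $2M^{-1/2}$, since $V\le n$.
- At most $nM^{-3/2}$ cells have $\lambda_Q>M^{3/2}$. Those among them with $n_Q\le M$ contribute at most $2M^{-1/2}$.

In any other cell, the truncation in (3) acts on a source with probability at most $M\lambda_Q/M^3\le M^{-1/2}$. When it does not act,

$$\|p_Q-p'_Q\|_1\le\frac{2}{M\lambda_Q}\sum_{z}|1+\omega_z-M\lambda_z|.$$

For untruncated Poisson counts, the right side has expectation at most $4k^dM^{-1/4}$, because $M\lambda_Q\ge M^{1/2}$. The virtual counts are independent of the pilot, so the total expected cost is $O(k^dM^{-1/4})$. Choose $M$ large. ∎

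### Proof of Proposition 2

**The statistic.** Fix disjoint intervals $I_{\kappa,j}\subset[0,\frac12]$ of positive length, indexed by powers of two $\kappa$ and integers $j\ge1$. They do not depend on $L$.

For each pair with $\kappa,j\le L$, independently draw $s$ uniformly from $[0,1/j]$, and select each $\kappa$-block independently with probability $s$. Record $s$, the selected set, and the processes in the selected blocks during $I_{\kappa,j}$. Let $Z$ be the collection of all these records.

Fix $\kappa$ and $j$, let $L\ge\max(\kappa,j)$, and let $J(\omega)$ take at most $e^{\epsilon V}$ values. Write $O_B$ for the processes in the $\kappa$-block $B$ during $I_{\kappa,j}$. Below, $\mathrm H$ and $\mathrm I$ denote entropy and mutual information.

**Pinning.** Let $Z^-$ be the records for all other pairs. For a set $U$ of $\kappa$-blocks, put $\varphi(U)=\mathrm H(J\mid Z^-,(O_B)_{B\in U})$. This is a decreasing function of $U$. If $U$ contains each block independently with probability $s$, then

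$$-\frac{d}{ds}\mathbb E_s\varphi(U)=\sum_B\mathbb E_s\big[\varphi(U\setminus\{B\})-\varphi(U\cup\{B\})\big]\ge\sum_B\mathbb E_s\big[\varphi(U)-\varphi(U\cup\{B\})\big].$$

Averaging over $s\in[0,1/j]$ gives

$$\sum_B\mathrm I(J;O_B\mid Z)\le j\,\mathrm H(J)\le j\epsilon V.\tag{5}$$

**Local approximation.** For a pattern $\alpha$, put $g_\alpha(\lambda_B)=\Pr(\omega_B=\alpha\mid\lambda)$. By (3), this is a product of continuous functions of the variables $\lambda_z\in[0,\infty]$.

For every $\Delta>0$, the functions $u\mapsto e^{-tu}$ with $0\le t\le\Delta$ span a dense subspace of $C[0,\infty]$. To see this, let a finite signed measure annihilate them. Its restriction to $[0,\infty)$ has a Laplace transform that vanishes on $(0,\Delta]$. By analyticity and uniqueness of Laplace transforms, this restriction is zero. Testing against the constant function then removes the atom at infinity, and density follows from the Hahn–Banach theorem.

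Taking products, we can approximate $g_\alpha$ uniformly by linear combinations of the functions $\exp(-\sum_zt_z\lambda_z)$, with $0\le t_z\le|I_{\kappa,j}|$. Each of these is the probability that $O_B$ has no points in certain time intervals. So for every $\eta'>0$ there is a statistic $\hat g_\alpha$ with

$$|\hat g_\alpha|\le A,\qquad\big|\mathbb E[\hat g_\alpha(O_B)\mid\lambda]-g_\alpha(\lambda_B)\big|\le\eta',$$

where $A$ does not depend on $L$ or on the prior.

The block $B$ is selected with probability at most $1/j$. When it is not selected, $O_B$ is independent of $(Z,\omega)$ given $\lambda$. Hence (5), Pinsker's inequality and Jensen's inequality give

$$\operatorname*{avg}_B\mathbb E\,\big|\mathbb E[g_\alpha\mid Z,J]-\mathbb E[g_\alpha\mid Z]\big|\le\frac1j+2\eta'+2A\sqrt{j\epsilon\kappa^d}.\tag{6}$$

**From rates to virtual counts.** Given $\lambda$, the vectors $\omega_B$ are independent. Therefore $\sum_B\mathrm I(J;\omega_B\mid\lambda)\le\mathrm H(J)\le\epsilon V$. Also, $Z$ and $\omega$ are independent given $\lambda$, so

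$$\Pr(\omega_B=\alpha\mid Z,J)=\mathbb E\big[\Pr(\omega_B=\alpha\mid\lambda,J)\mid Z,J\big].$$

Pinsker's inequality now gives

$$\operatorname*{avg}_B\mathbb E\,\big|\Pr(\omega_B=\alpha\mid Z,J)-\mathbb E[g_\alpha\mid Z,J]\big|\le\sqrt{\epsilon\kappa^d}.\tag{7}$$

Finally, $\Pr(\omega_B=\alpha\mid Z)=\mathbb E[g_\alpha\mid Z]$. Add (6) and (7), and sum over the patterns $\alpha$, whose number depends only on $\kappa,d,k,M$. Choosing $j$ large, then $\eta'$ small, and then $\epsilon$ small proves diffuseness. ∎

### Proof of Theorem 2

Constants $C$ depend only on $d,q,\Gamma$ and the norm. In Step 4 they may also depend on an upper bound for $w$.

Changing $\omega$ moves mass only within cells, so $w\le W(\omega)\le w+C$. By passing to subsequences, it suffices to treat bounded $w$ and $w\to\infty$. If $w\to\infty$, the bound $o(1+w)$ is immediate. It remains to prove the bound $o(1)$ when $w\to\infty$ under Assumption 2, and when $w$ is bounded in general.

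**Step 1: estimates on potentials.** For each $\omega$, fix an optimal plan $\pi$ and an optimal potential $\phi$, with slack $S$. For a site $z$, choose a shortest edge at $z$ in the support of $\pi$. Call its other endpoint the *partner* of $z$, and its length $D(z)$. Then

$$\sum_zm_zD(z)^q\le2T\le CV(1+w)^q.\tag{8}$$

Since $m_z\ge1/\Gamma$, the same bound holds without the weights.

If the source $x$ has partner $y$, then for every source $x'$,

$$\phi(x')-\phi(x)\le\|x'-y\|^q-\|x-y\|^q.\tag{9}$$

The corresponding inequality holds for $-\phi$ on sinks. For arbitrary sites,

$$|\phi(z)-\phi(z')|\le\big(\|z-z'\|+D(z)+D(z')\big)^q.\tag{10}$$

Indeed, either $z$ or its partner is a source $x$ with $\phi(x)\ge\phi(z)$. Likewise, either $z'$ or its partner is a sink $y$ with $\phi(y)\le\phi(z')$. Now use $S(x,y)\ge0$, and exchange $z$ and $z'$.

Call a vector $v$ on sites *balanced* if, in each cell, it sums to zero over the sources and over the sinks. Put $D_Q=\max_{z\in Q}D(z)$, with $D_Q=0$ for an empty cell. By (9), the oscillation of $\phi$ over the sources of $Q$ is at most $C(1+D_Q)^{q-1}$, and the same holds for the sinks.

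Suppose $v$ is balanced and $|v_z|\le\Gamma t_Q$ on each cell $Q$, where $t_Q\in[0,1]$. Hölder's inequality and (8) give

$$|\langle v,\phi\rangle|\le C\sum_Qt_Q(1+D_Q)^{q-1}\le CV(1+w)^{q-1}\big(\operatorname*{avg}_Qt_Q\big)^{1/q}.\tag{11}$$

**Step 2: conditioning and resampling.** Write $T=T(\omega)$ and $\tilde T=T(\tilde\omega)$. Let $\mathcal G$ be generated by $Z$, $\lfloor T\rfloor$ and $\lfloor\tilde T\rfloor$. Put

$$\chi=\mathbf 1\{\lfloor T\rfloor>\lfloor\tilde T\rfloor\},\qquad G=\mathbb E\,\chi(T-\tilde T).$$

By symmetry, $\mathbb E|T-\tilde T|\le1+2G$. For a function $J=J(\omega)$, define

$$\tau_\kappa(J)=\operatorname*{avg}_{\kappa\text{-blocks }B}\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\omega_B\mid\mathcal G,J),\ \mathrm{Law}(\tilde\omega_B\mid\mathcal G)\big).$$

By conditional independence, these two laws are $\mathrm{Law}(\omega_B\mid Z,\lfloor T\rfloor,J)$ and $\mathrm{Law}(\tilde\omega_B\mid Z,\lfloor\tilde T\rfloor)$. The number of values of $\lfloor T\rfloor$ is polynomial in $V$. Comparing both laws with $\mathrm{Law}(\omega_B\mid Z)$ and using diffuseness, we obtain:

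> **(D)** For all $\kappa$ and $\eta>0$ there is $\epsilon>0$ such that, for large $L$, every $J$ with at most $e^{\epsilon V}$ values satisfies $\tau_\kappa(J)\le\eta$.

Let $\bar\xi=\mathbb E[\xi(\tilde\omega)\mid\mathcal G]$ and $\bar\pi=\mathbb E[\pi(\tilde\omega)\mid\mathcal G]$. Unmarked quantities refer to $\omega$. By (2), $\mathbb E[\tilde T\mid\mathcal G]=\langle\bar\xi,\phi\rangle+\langle\bar\pi,S\rangle$. Thus

$$G=\mathbb E\,\chi\big[\langle\xi-\bar\xi,\phi\rangle-\langle\bar\pi,S\rangle\big].$$

The vector $\xi-\bar\xi$ is balanced, and its entries are bounded by $\Gamma$.

Given a choice of $J$, draw $\omega'$ from $\mathrm{Law}(\omega\mid\mathcal G,J)$, conditionally independently of everything else. Denote its associated quantities by $\phi',S',D'$. Then $\mathbb E\chi\langle\bar\pi,S\rangle=\mathbb E\chi\langle\bar\pi,S'\rangle$. Moreover,

$$\mathbb E\,\chi\langle\xi-\bar\xi,\phi'\rangle=\mathbb E\,\chi\big\langle\mathbb E[\xi\mid\mathcal G,J]-\bar\xi,\ \phi'\big\rangle.$$

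Bound the right side by (11), taking for $t_Q$ the total variation distances that define $\tau_1(J)$. With Jensen's inequality, this gives

$$G\le\mathbb E\,\chi\big[\langle\xi-\bar\xi,\phi-\phi'\rangle-\langle\bar\pi,S'\rangle\big]+CV(1+w)^{q-1}\tau_1(J)^{1/q}.\tag{12}$$

**Step 3: the case $w\to\infty$, under Assumption 2.** Fix $K\ge1$, $\eta\in(0,1)$ and a block side $R$. Call a cell *calm* if $D_Q\le Kw$. By (8), the fraction of cells that are not calm is at most $CK^{-q}$.

The function $\|\cdot\|^q$ is $C^1$, so its gradient is uniformly continuous on bounded sets. Let $x$ be a source in a calm cell, and let $x'$ be a source in the same $R$-block. For large $L$, inequality (9) and homogeneity give

$$\frac{\phi(x')-\phi(x)}{w^{q-1}}\le g_x\cdot(x'-x)+\eta,\qquad|g_x|\le CK^{q-1}.$$

Here $g_x$ is the gradient of $\|\cdot\|^q$ at $(x-y)/w$, where $y$ is the partner of $x$. Therefore, on the sources in calm cells of a block, $\phi/w^{q-1}$ is within $\eta$ of the concave function

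$$x'\mapsto\min_x\big[\phi(x)/w^{q-1}+g_x\cdot(x'-x)\big],$$

where the minimum runs over those sources. This function is $CK^{q-1}$-Lipschitz. The same argument applies to $-\phi$ on sinks.

By Bronshtein's theorem, such functions on an $R$-block, modulo constants, have an $\eta$-net of size $\exp(C(K^{q-1}R/\eta)^{d/2})$. Let $J$ record an approximating net element for the sources, and another for the sinks, in each block. The logarithm of the number of values of $J$ is at most $CV(K^{q-1}/(\eta R))^{d/2}$. By (D), we can fix $R$ so that $\tau_1(J)\le\eta^q$ for large $L$.

Consider a cell that is calm for both $\omega$ and $\omega'$. Since $J(\omega)=J(\omega')$, the difference $\phi-\phi'$ is within $4\eta w^{q-1}$ of a constant on its sources, and likewise on its sinks. These cells contribute at most $C\eta Vw^{q-1}$ to $\langle\xi-\bar\xi,\phi-\phi'\rangle$. By (11), the other cells contribute at most $CVw^{q-1}/K$.

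Since $S'\ge0$, inequality (12) gives $G\le C(\eta+1/K)Vw^{q-1}$ for large $L$. As $\eta$ and $K$ are arbitrary, $G=o(Vw^{q-1})$. The claim follows from $|W(\omega)-W(\tilde\omega)|\le|T-\tilde T|/(nw^{q-1})$.

**Step 4: the case of bounded $w$.** Since $|W(\omega)-W(\tilde\omega)|\le(|T-\tilde T|/n)^{1/q}$, it suffices to show $G=o(V)$. Fix $\eta\in(0,1)$. We show that every subsequence has a further subsequence along which $\limsup G/V\le C\eta$, with $C$ independent of $\eta$.

The parameters are chosen in the order $\ell,H,\kappa,R$. They are all fixed as $L\to\infty$.

*(i) Cutoffs for length and mass.* Put $m_z^*=\max_\omega m_z(\omega)$. By Definition 1, $m^*_z\le Cm_z(\omega)$ for every $\omega$. Define finite measures on $[0,\infty)$ by

$$\int g\,d\Lambda_L=\frac1V\mathbb E\Big[\sum_e\pi_e\,g(|e|)+\sum_zm_z^*\,g(D(z))\Big],\qquad\int g\,d\Lambda'_L=\frac1V\sum_zg(m_z^*).$$

Their total masses are bounded. So are the $q$-th moments of $\Lambda_L$ and the first moments of $\Lambda'_L$. Along a subsequence they converge weakly to measures $\Lambda$ and $\Lambda'$, whose corresponding moments are finite.

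Choose $\ell\ge1$ with $\int_{s\ge\ell}s^q\,d\Lambda\le\eta$. Then choose $H$ with $\ell^q\int_{s\ge H}s\,d\Lambda'\le\eta$. By the portmanteau theorem, for every finite $K$,

$$\limsup_L\int_{s\ge\ell}\min(s,K)^q\,d\Lambda_L\le\eta,\qquad\limsup_L\ \ell^q\!\int_{[H,K]}s\,d\Lambda_L'\le\eta.\tag{13}$$

Let $\mathcal E$ be the set of edges $(x,y)$ of length at most $\ell$ with $m_x^*\le H$. Each source lies on at most $C\ell^d$ such edges, and $0\le\pi_e\le H$ on $\mathcal E$.

*(ii) Local plans.* For a block $B$, define

$$f^B(\alpha)=\mathbb E[\pi(\tilde\omega)\mid\mathcal G,\ \tilde\omega_B=\alpha],$$

and set $f^B(\alpha)=0$ if $\alpha$ has conditional probability zero. In all other cases, $f^B(\alpha)$ is a nonnegative plan whose marginal at each site $z\in B$ is exactly $m_z(\alpha)$.

Let $f^\kappa_e$ denote the coordinate $f^B_e$, where $B$ is the $\kappa$-block containing the source of $e$. As $\kappa$ increases, $f_e^\kappa(\tilde\omega)$ is a martingale. The energy $V^{-1}\mathbb E\sum_{e\in\mathcal E}f_e^\kappa(\tilde\omega)^2$ is therefore nondecreasing in $\kappa$, and it is at most $C\ell^dH^2$.

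Pass to a subsequence along which this energy converges for every $\kappa$. The limits form a bounded monotone sequence. By orthogonality of martingale increments and Cauchy–Schwarz, we can fix $\kappa$ such that, for every block side $R\ge\kappa$,

$$\limsup_L\frac{\ell^q}V\,\mathbb E\sum_{e\in\mathcal E}\big|f_e^R(\tilde\omega)-f_e^\kappa(\tilde\omega)\big|\le\eta.\tag{14}$$

*(iii) The boundary summary.* Take a large block side $R\ge\kappa$, and put $K=R^{d+1}$. Call an $R$-block *tame* if $D(z)\le K$ and $m_z^*\le K$ at all its sites. At most $CV/K$ sites violate these bounds. So the fraction of cells in blocks that are not tame is at most $C/R$.

Ignore blocks with no sites, and fix a site $z_B$ in every other block $B$. On a tame block put $u=\phi-\phi(z_B)$. By (10), $|u|\le CK^q$.

Let $J$ record which blocks are tame. For each tame block $B$, let it also record:

- the value $\lfloor Ru(z)\rfloor$ at every site $z\in B$ within distance $\ell$ of $\partial B$;
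- the value $\lfloor Ru(z_F)\rfloor$ for every dyadic cube $F\subseteq B$ of side at least one that touches $\partial B$ and contains a site, where $z_F$ is a site of $F$ minimizing $D$.

There are at most $C\ell R^{d-1}$ records per block, each with at most $CRK^q$ possible values. The logarithm of the number of values of $J$ is thus at most $CV\ell(\log R)/R$. By (D), we can fix $R$ so that, for large $L$,

$$R^{-1/q}\le\eta,\qquad\tau_1(J)^{1/q}\le\eta,\qquad\ell^{q+d}H\,\tau_\kappa(J)\le\eta.\tag{15}$$

Draw $\omega'$ as in Step 2. It has the same tame blocks as $\omega$. For a tame block $B$, let $h_B$ equal $u-u'$ on $B$ and zero elsewhere. For other blocks, put $h_B=0$.

For an edge $e$ with an endpoint in $B$, let $\rho(e)$ be the maximum of $|e|$ and the values $D(z),D'(z)$ at its endpoints in $B$. We claim that

$$|\nabla h_B(e)|\le C\min\{1+\rho(e),K\}^q.\tag{16}$$

The bound $CK^q$ is immediate. If both endpoints lie in $B$, the other bound follows from (10).

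Suppose only the endpoint $z$ lies in $B$. Then $z$ is within distance $|e|$ of $\partial B$, so it belongs to a recorded cube $F$ of side at most $C(1+|e|)$. Since $D(z_F)\le D(z)$, inequality (10) gives $|u(z)-u(z_F)|\le C(1+\rho(e))^q$. The same bound holds for $|u'(z)-u'(z'_F)|$. Finally, $|u(z_F)-u'(z'_F)|\le1/R$, because the records agree. This proves (16).

*(iv) Testing against local plans.* Since $\xi-\bar\xi$ is balanced, we may subtract a constant from $\phi-\phi'$ on each block. By (11) and (15), the blocks that are not tame contribute at most $C\eta V$ to $\langle\xi-\bar\xi,\phi-\phi'\rangle$. Also $\mathbb E[h_B\mid\mathcal G,J]=0$, so $\mathbb E\chi\langle\bar\xi,h_B\rangle=0$. Therefore

$$\mathbb E\,\chi\langle\xi-\bar\xi,\phi-\phi'\rangle\le\mathbb E\,\chi\sum_B\langle\xi,h_B\rangle+C\eta V.\tag{17}$$

For each $R$-block, generate a pattern $\hat\omega_B$ with the conditional law of $\tilde\omega_B$ given $\mathcal G$, maximally coupled with $\omega_B$ given $\mathcal G$. Property (D), applied to $R$-blocks and a constant summary, gives

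$$\operatorname*{avg}_B\Pr(\hat\omega_B\ne\omega_B)\to0.\tag{18}$$

Put $\pi^B=f^B(\hat\omega_B)$. Since $h_B$ vanishes outside $B$, identity (2) gives $\langle\pi^B,\nabla h_B\rangle=\langle\xi(\hat\omega_B),h_B\rangle$. This differs from $\langle\xi,h_B\rangle$ by at most $CR^dK^q\mathbf 1\{\hat\omega_B\ne\omega_B\}$. By (18), we may replace $\langle\xi,h_B\rangle$ in (17) by $\langle\pi^B,\nabla h_B\rangle$, at a total cost of $o(V)$.

Split the edges with an endpoint in a tame block $B$ into four classes.

1. **Edges with $\rho(e)>\ell$.** Put $g(s)=\min(s,K)^q\mathbf 1\{s\ge\ell\}$. By (16), $|\nabla h_B(e)|$ is at most $C$ times the sum of $g(|e|)$ and the values $g(D(z)),g(D'(z))$ at the endpoints in $B$. We have $\mathbb E\pi^B=\mathbb E\pi$, the marginals of $\pi^B$ in $B$ are at most $m^*_z$, and each edge has endpoints in at most two blocks. Also, $\omega'$ has the same law as $\omega$. The expected total is therefore at most $CV\int g\,d\Lambda_L\le C\eta V+o(V)$, by (13).

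2. **Edges with $\rho(e)\le\ell$ and only one endpoint in $B$.** The value of $u$ at that endpoint is recorded, so $|\nabla h_B(e)|\le1/R$. The total is at most $CV/R\le C\eta V$.

3. **Edges inside $B$ with $\rho(e)\le\ell$ whose source has $m_x^*>H$.** Tameness gives $m_x^*\le K$, and (16) gives $|\nabla h_B(e)|\le C\ell^q$. The total is at most $C\eta V+o(V)$, by (13).

4. **The remaining edges.** They lie inside $B$ and belong to $\mathcal E$. On them, $\nabla h_B=S'-S\le S'$. Together with (16), this gives
$$\nabla h_B(e)\le s'_e:=\min\{S'(e),C\ell^q\}.$$

Since $s'_e\ge0$, we may enlarge the sum over the fourth class to all of $\mathcal E$. Writing $\hat\omega$ for the collection of the patterns $\hat\omega_B$, we obtain

$$\mathbb E\,\chi\langle\xi-\bar\xi,\phi-\phi'\rangle\le\mathbb E\,\chi\sum_{e\in\mathcal E}f_e^R(\hat\omega)\,s_e'+C\eta V+o(V).\tag{19}$$

*(v) Recovering the global plan.* For each $R$-block, $\hat\omega_B$ and $\tilde\omega_B$ have the same law given $\mathcal G$. By (14), replacing $f_e^R(\hat\omega)$ in (19) by $f_e^\kappa(\hat\omega)$ costs at most $C\eta V+o(V)$. By (18) and $0\le f_e^\kappa\le H$, replacing this in turn by $f_e^\kappa(\omega)$ costs $o(V)$.

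Given $(\mathcal G,J)$, the variables $f_e^\kappa(\omega)$ and $s'_e$ are independent. We may therefore replace $f_e^\kappa(\omega)$ by $\mathbb E[f_e^\kappa(\omega)\mid\mathcal G,J]$. This differs from $\bar\pi_e=\mathbb E[f_e^\kappa(\tilde\omega)\mid\mathcal G]$ by at most $H$ times the total variation distance, in the definition of $\tau_\kappa(J)$, for the block containing the source of $e$. Replacing it by $\bar\pi_e$ thus costs at most $C\ell^{q+d}HV\tau_\kappa(J)\le C\eta V$, by (15).

Finally, $\sum_{e\in\mathcal E}\bar\pi_es'_e\le\langle\bar\pi,S'\rangle$, because slacks are nonnegative. So (19) yields

$$\mathbb E\,\chi\big[\langle\xi-\bar\xi,\phi-\phi'\rangle-\langle\bar\pi,S'\rangle\big]\le C\eta V+o(V).$$

Combining this with (12) and (15) gives $\limsup G/V\le C\eta$, which completes the proof. ∎
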